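# TreeDel: Edit Distance Certificates for All Robust Small-Memory Classifiers via Hierarchical Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

Deletion smoothing certifies a sequence classifier against $r$ edits by discarding all but about a $1/r$ fraction of its input. The certificate is always sound, but the surviving data may no longer determine the label. We ask when robustness of a classifier guarantees that its predictions survive smoothing, and show that the answer depends on its memory. We construct one task-independent mechanism, *hierarchical deletion* (TreeDel), that preserves the linear-margin predictions of every one-pass classifier with $O(\log n)$ bits of memory on inputs of length $n$. It certifies them at radius $\exp((\log n)^{1-o(1)})$, whereas independent deletion is limited to a constant radius. The radius remains unbounded up to memory $(\log n)^{3/2-o(1)}$. At memory $(\log n)^7$, no mechanism can give an unbounded radius through a bound on its per-edit sensitivity. As a consequence, the distance to any language recognized by a polynomial-width oblivious read-once branching program can be estimated within $\varepsilon n$ from $o(n)$ nonadaptive queries. To our knowledge, no sublinear bound was known for this class, even for testing membership.

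## 1 Introduction

Randomized smoothing obtains certified robustness by voting over noisy copies of an input [2, 3]. Huang et al. [1] brought it to edit distance with RS-Del, which deletes each element independently. The certified radius is inversely proportional to the fraction of elements kept, so large radii require deleting nearly everything. Their malware detector nevertheless stayed accurate at a deletion rate of 99.5%. They suggested redundancy in the data as one explanation, and left certification against much larger attacks open.

Underneath both issues is a question of completeness. Suppose a classifier really is robust, in that changing its prediction takes a constant fraction of $n$ edits. Can that prediction be recovered after almost all of the input is deleted? In general it cannot, because an error-correcting code can store a robust label that every small part of the input hides. However, such codes appear to need a lot of memory, while signature scanners and finite-precision recurrent models make one pass with a bounded state.

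We prove that a robust prediction made with small memory can always be recovered, provided the deletions are correlated across scales. For memory $s\ge\log n$, one mechanism preserves all such predictions and certifies them at radius
$$\Omega(1)\cdot\exp\Big(\Omega\Big(\frac{\log^3 n}{s^2\log^3 s}\Big)\Big).$$
We assume nothing about the data distribution or the alphabet size. The classifier may be nondeterministic, and its transitions may depend on the position. We also prove that independent deletion fails at logarithmic memory, and that the radius of any mechanism must deteriorate as memory grows.

The core result also answers a basic question in property testing. Regular languages [7] and constant-width oblivious read-once branching programs [8] are testable with a constant number of queries, and this fails for polynomial size [9]. We show that every polynomial-size program of this kind can still be tested, tolerantly, with a sublinear number of queries.

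Our results are information-theoretic. The mechanism is explicit, but the base classifier comes from a minimax argument.

## 2 Preliminaries

**Sequence classification.** Inputs are sequences over a finite alphabet $\Omega$. We write $\operatorname{dist}$ for Levenshtein distance, $\operatorname{dist}_H$ for Hamming distance and $\operatorname{TV}$ for total variation distance. We use $\log$ for the binary logarithm and measure entropy in nats. A task is given by the language $L$ of inputs in class 0.

**Memory.** A language has *memory $s$* if a nondeterministic automaton with at most $2^s$ states accepts it. The automaton may depend on the length bound $n$.

At a fixed length we use *programs*, that is, nondeterministic oblivious read-once branching programs. A program of length $n$ has layers of states $V_0,\dots,V_n$ with $|V_0|=|V_n|=1$, and edges from each layer to the next, labeled by letters. It accepts the labels of paths from $V_0$ to $V_n$. Its width is $\max_i|V_i|$. Unrolling an automaton of memory $s$ gives a program of width at most $2^s$.

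**Threat model.** The adversary is computationally unbounded and makes at most $r$ insertions, deletions and substitutions. A certificate of radius $r$ at $x$ asserts that no such change alters the prediction.

## 3 TreeDel: Hierarchical deletion smoothing

We define completeness in Section 3.1 and our mechanism in Section 3.2. Table 1 summarizes the guarantees, which are derived in Sections 4 and 5.

### 3.1 Stable and complete smoothing

A mechanism $\phi$ maps each input to a distribution on a countable set. For a possibly randomized base classifier $f_{\mathrm b}$, put $p_y(x)=\Pr_{z\sim\phi(x)}[f_{\mathrm b}(z)=y]$. The smoothed classifier predicts the class $y\in\{0,1\}$ with the larger $p_y(x)$.

Call $\phi$ **$q$-stable** if $\operatorname{TV}(\phi(x),\phi(x'))\le q$ whenever $\operatorname{dist}(x,x')=1$. Each edit then changes $p_y$ by at most $q$. Hence
$$p_y(x)\ge 3/4\quad\text{certifies class $y$ at every radius}\quad r<1/(4q).\tag{1}$$
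RS-Del with deletion probability $p_{\mathsf{del}}$ is $(1-p_{\mathsf{del}})$-stable.

Call $\phi$ **$(n,s,\varepsilon)$-complete** if every language $L$ of memory $s$ has a base classifier such that, for all $x$ with $|x|\le n$,
$$x\in L\ \Longrightarrow\ p_0(x)\ge 3/4,\qquad \operatorname{dist}(x,L)\ge\varepsilon n\ \Longrightarrow\ p_1(x)\ge 3/4.$$

*Remark 1.* Let $f$ be a one-pass classifier with $s$ bits of state, and take $L=f^{-1}(0)$. A complete mechanism reproduces $f$, with certificate (1), at every input of length at most $n$ where $f$ is robust at radius $\varepsilon n$. The mechanism is fixed before $f$ is known. Class 0 needs no margin, which suits malware detection with $L$ the set of benign files.

| Memory $s$ | RS-Del | TreeDel | Limit for any mechanism |
|---|---|---|---|
| $C\log n$, $C$ a large constant | $O(1)$ | $\exp(\Omega(\log n/(\log\log n)^3))$ | – |
| $(\log n)^{1+\theta}$, $0<\theta<1/2$ | $O(1)$ | $\exp((\log n)^{1-2\theta-o(1)})$ | $\exp(O((\log n)^{1-\theta^2/36}))$ |
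| $(\log n)^7$ | $O(1)$ | – | $O(1)$ |

**Table 1:** The radius $1/(4q)$ of complete $q$-stable mechanisms on bytes, at margin $\varepsilon=1/20$. The upper bounds hold for infinitely many $n$.

### 3.2 Hierarchical deletion mechanism

TreeDel cuts its input into random chunks and arranges them at the leaves of a tree. Every node receives a random score. A chunk survives if the scores on its path have an unusually large sum.

The selection step takes $n\ge2$, $s\ge\log n$ and $0<\varepsilon\le1/2$. For a large absolute constant $A$ and a sufficiently small absolute constant $c>0$, define
$$q(n,s,\varepsilon)=\frac{10}{\varepsilon}\exp\Big(-\frac{c\,\varepsilon^2\log^3n}{s^2\log^3(s/\varepsilon)}\Big).$$
When this is less than 1, set
$$\begin{gathered}b=2\lceil A(s/\varepsilon)^6\rceil,\qquad d=\lfloor\log_bn\rfloor,\qquad N=b^d,\qquad k=\lceil4800s/(\varepsilon d)\rceil,\\ \ell=4^k(d+1)(b+1)+1,\qquad M=\lceil200\ln(\ell+1)\rceil.\end{gathered}\tag{2}$$

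> **Select$(n,s,\varepsilon)$**
> 1. If $q(n,s,\varepsilon)\ge1$, return $[n]$.
> 2. Divide $[n]$ into consecutive blocks of $\lceil2n/N\rceil$ positions. The last may be shorter.
> 3. Draw $\sigma$ uniformly from $\{0,\dots,N/b-1\}$. Place block $i$ at leaf $\sigma+i$ of the complete $b$-ary tree of height $d$.
> 4. Give each non-root node an independent uniform score in $[M]$.
> 5. Return the union of the blocks whose root-to-leaf score sum is at least $t^\star=d(M/2+3/4)$.
>
> **TreeDel$_{n,s,\varepsilon}(x)$**
> 1. Cut after each element of $x$ independently with probability $n^{-1/2}$. Call the chunks $y_1,y_2,\dots$, extending the list by empty chunks.
> 2. Put $n'=\lceil2\sqrt n\rceil+1$ and $\varepsilon'=\varepsilon/(20\ln(400/\varepsilon))$. Draw $S\leftarrow\text{Select}(n',3s,\varepsilon')$.
> 3. Return $((i,y_i))_{i\in S}$.

**Figure 1:** The hierarchical deletion mechanism. Unlike RS-Del, it reports the indices of the surviving chunks.

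### 3.3 Practical considerations

**Certification.** Stability holds for every base classifier, including a learned one. The confidence in (1) can be bounded by Monte Carlo sampling as in [1, 3].

**Scores.** Our base classifiers use $\sigma$ and the scores. These are independent of the input, so a base classifier can redraw them from their conditional law given $S$.

## 4 Edit distance robustness certificate

We now show that TreeDel is stable and complete. All proofs are in Appendix A.

### 4.1 Derivation outline

We first work in Hamming distance. At each node we consider claims of the form "this interval is close to the label of a path from state $u$ to state $v$."

If a node is sampled at threshold $t$, a child with score $U$ is sampled at threshold $t-U$. Suppose the child's claim comes from a list of $\ell$ options. It then carries at most $\ln\ell$ nats, while $U$ is spread over $M\gg\ln\ell$ values. Lowering the child's threshold by one more unit would therefore usually reveal almost nothing about the claim. We show that the claim would usually pass a test on this additional data, although we never read it.

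Each level thus gains almost one unit of threshold for free. The threshold $t^\star$ lies $d/4$ above the mean score sum, and the accumulated gains move it well below the mean. So we read a vanishing fraction of the input, and can reason as though we had read nearly all of it. Section 4.2 makes this precise. Section 4.3 obtains short lists by rerouting accepting paths, and Section 4.4 passes to edit distance.

### 4.2 Testing claims on a tree

Identify each node of a complete $b$-ary tree with its interval $I$ of leaves, and fix a finite alphabet $\Sigma$. For $y\in\Sigma^I$, let $y_j$ be its restriction to child $j$.

A **claim system** gives each node a finite set of claims. A claim $a$ at $I$ has a set $A_a\subseteq\Sigma^I$ of strings that *satisfy* it, a *loss* $D_a:\Sigma^I\to[0,1]$, and an integer *budget* $m_a\ge0$. At a leaf, $D_a$ vanishes on $A_a$. At an internal node, $a$ has a *shortlist* of claims for each child. Every $y'\in A_a$ must have a *split*, meaning a tuple $(a_1,\dots,a_b)$ of child claims such that:

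- **(S1)** $y'_j\in A_{a_j}$ for all $j$.
- **(S2)** $m_{a_j}\le m_a$, with strict inequality if $a_j$ is not shortlisted.
- **(S3)** $D_a(y)\le\frac1b\sum_jD_{a_j}(y_j)$ for every $y\in\Sigma^I$.

Let $\omega$ be the independent uniform scores in $[M]$ of the proper descendants of $I$. The **$t$-view** of $y\in\Sigma^I$ consists of $\omega$ and the letters at leaves whose score sum below $I$ is at least $t$. It determines the view at every larger threshold.

**Lemma 2 (Tree test).** *Suppose each node has at most $\Gamma$ claims and each shortlist has size at most $\ell$, where $\Gamma,\ell\ge1$. Let*
$$M\ge200\ln(\ell+1),\qquad 0<\tau\le\frac1{20M},\qquad\Lambda=\ln\frac{2M\Gamma}{\tau},\qquad b\ge\frac{\Lambda}{\tau^3},$$
*and put $\psi_h(t)=\exp\big((t-h(M/2+5/4))/M^2\big)$. For every claim $a$ at height $h$ and every real $t$, there is a deterministic test of the $t$-view that*

- *accepts each $y\in A_a$, and*
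- *rejects each $y$ with $D_a(y)>\psi_h(t+m_a)+5\tau h$,*

*in each case except with probability at most $2e^{-\Lambda}$ over $\omega$.*

### 4.3 Rerouting accepting paths

An interval of a program can have $4^s$ pairs of boundary states, too many for a useful shortlist. Fix an accepting path and a layer, and consider the states of that layer to which the path can be diverted within a given window. This set grows with the window but never exceeds $2^s$ states. At most of the $d$ scales it therefore grows by a factor of only $2^{O(s/d)}$. We divert the path through the first state of this set in a random order. That state then comes early among all the possibilities at the next scale.

**Lemma 3 (Rerouting).** *Let $b\ge4$ be even, let $d,k\ge1$ be integers, and put $N=b^d$. Let $L\neq\emptyset$ be accepted by a program of length $n_0\le N/2$ and width at most $2^s$. Place the input at leaves $\sigma+1,\dots,\sigma+n_0$, with $\sigma$ uniform in $\{0,\dots,N/b-1\}$, and fill the other leaves with blanks. Let $\beta_0\le1$ be a multiple of $1/b$ with*
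$$\beta_0\ge\frac{240s}{kd}+\frac{3d}b.$$
*There is a random claim system, chosen without reference to the input, with $\Gamma=4^s(d+1)(b+1)+1$ and $\ell=4^k(d+1)(b+1)+1$. It has a root claim $a$ such that*

- *$m_a=\lfloor d/4\rfloor$ and $D_a(x)\ge\operatorname{dist}_H(x,L)/N-\beta_0$ for all $x$;*
- *each $x\in L$ satisfies $a$ with probability at least $0.95$ over $\sigma$ and the system.*

Together the two lemmas give our sampling theorem.

**Theorem 4 (Universal sampling).** *Let $n\ge2$, $s\ge\log n$ and $0<\varepsilon\le1/2$. The set $S=\text{Select}(n,s,\varepsilon)$ contains each position with probability at most $q(n,s,\varepsilon)$. Let $L$ be accepted by a program of length $n$ and width at most $2^s$, over any finite alphabet. Then a randomized test of $(S,x_S)$ accepts each $x\in L$ and rejects each $x$ with $\operatorname{dist}_H(x,L)\ge\varepsilon n$, in each case with probability at least $0.9$.*

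A mismatch counter costs only logarithmic memory, so the test can be made tolerant.

**Corollary 5.** *For nonempty $L$ as in Theorem 4, $\operatorname{dist}_H(x,L)$ can be estimated within $\varepsilon n$, with probability at least $2/3$, from $O(n\,q(n,3s,\varepsilon)\log(1/\varepsilon))$ nonadaptive queries. For polynomial width and fixed $\varepsilon$, this is $n^{1-\Omega(1/(\log\log n)^3)}$ queries.*

### 4.4 From Hamming distance to edit distance

An insertion shifts every later position. Under random chunking, it almost always changes a single chunk and leaves all chunk indices intact. Applying Theorem 4 to the chunks gives the main result.

**Theorem 6 (Complete edit distance certificate).** *Fix $0<\varepsilon\le1/2$. There are $C_\varepsilon,c_\varepsilon>0$ such that, for all sufficiently large $n$, all $s\ge\log n$ and every finite alphabet, TreeDel is $(n,s,\varepsilon)$-complete and $q$-stable with*
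$$q\le C_\varepsilon\exp\Big(-c_\varepsilon\frac{\log^3n}{s^2\log^3s}\Big).$$

## 5 Case study: limits for byte sequences

We now take $|\Omega|=256$, as in malware detection. Proofs are in Appendix B. First, independent deletion cannot replace our mechanism.

**Proposition 7.** *There is a constant $C$ such that, for infinitely many $n$, RS-Del is not $(n,C\log n,1/20)$-complete for any $p_{\mathsf{del}}\ge1-10^{-4}$.*

To bound arbitrary mechanisms, we construct a small-memory code that stores one bit robustly and hides it from all small sets of positions.

**Lemma 8.** *Fix $0<\gamma\le1$. For infinitely many $n$, there are a linear code $C_0\subseteq\mathbb F_2^n$ and a coset $C_1$ with the following properties.*

1. *$C_0$ has a program with at most $2^s$ states in total, where $s=(\log n)^{1+6\gamma}$.*
2. *The Hamming distance between $C_0$ and $C_1$ is at least $0.32n$.*
3. *The uniform laws on $C_0$ and $C_1$ agree on every set of fewer than $\alpha n$ coordinates, where $\alpha=\exp(-3(\log n)^{1-\gamma^2})/40000$.*

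A Fourier argument extends this obstruction to mechanisms that inspect the whole input.

**Theorem 9 (Limit for all mechanisms).** *Fix $0<\gamma\le1$. For infinitely many $n$, every $q$-stable mechanism on bytes that is $(n,(\log n)^{1+6\gamma},1/20)$-complete has*
$$q\ge10^{-6}\exp\big(-3(\log n)^{1-\gamma^2}\big).$$
*In particular, memory $(\log n)^7$ forces $q=\Omega(1)$.*

## 6 Related work

CERT-ED [4] extends RS-Del to multi-class text classification, and AdaptDel [5] lets the deletion rate depend on the input. These works prove soundness and measure accuracy experimentally. Our completeness theorem guarantees accuracy for a whole class of tasks. Certification at the level of chunks appears in [1]; we use random chunks to certify edits to individual elements. Yang et al. [6] prove limits on smoothing for $\ell_p$ threat models through metric embeddings, and Theorem 9 is in that spirit.

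Testing of regular languages began with Alon et al. [7], and Bathie, Fijalkow and Mascle [11] give a recent classification for fixed automata. Newman's tester [8] has query complexity exponential in the width. Bollig [9] showed that constant query complexity fails for programs of almost linear size. Under edit distance, Ndione, Lemay and Niehren [10] obtain complexity polynomial in the number of states. Such bounds are not sublinear when the size is an arbitrary polynomial in $n$. Ben-Eliezer [12] gives a universal query distribution for properties defined by short forbidden patterns, which have no hidden state.

Recursive sampling has been used to approximate edit distance [13] and longest increasing subsequences [14]. Closest to our approach, Mao and Rubinstein [15] show that an alignment path is nearly straight at most scales, round it, and subsample. Their rounding uses the geometry of the alignment grid and leaves one candidate per interval at the sampled scales. In a general program many candidates must remain, which is why Lemma 2 is needed.

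Several tools are borrowed. First elements of reachability sets in a random order were used by Cohen [16]. Our entropy increment resembles correlation rounding [17], and discarding coordinates of large entropy deficiency is familiar from lifting theorems [18]. The lower bounds use packed secret sharing [19] and the self-matching property of synchronization strings [20].

## 7 Conclusion

Every linear-margin prediction of a logarithmic-memory one-pass classifier survives the deletion of almost all of its input, under one fixed mechanism. The memory at which such a universal guarantee becomes impossible is polylogarithmic, between $(\log n)^{3/2-o(1)}$ and $(\log n)^7$.

**Broader impact and limitations.** Our constants are far too large for deployment, and we do not show that the base classifiers can be evaluated or learned efficiently. A small automaton that is known explicitly can already be certified by dynamic programming on the full input [21]. Our results instead concern the information that task-independent smoothing retains. Theorem 9 addresses certificates based on per-edit stability. The exact memory threshold remains open, as does whether logarithmic memory permits radius $n^{\Omega(1)}$.

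## References

[1] Z. Huang, N. G. Marchant, K. Lucas, L. Bauer, O. Ohrimenko, B. I. P. Rubinstein. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. NeurIPS, 2023.

[2] M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.

[3] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[4] Z. Huang et al. CERT-ED: Certifiably robust text classification for edit distance. arXiv:2408.00728, 2024.

[5] Z. Huang et al. AdaptDel: Adaptable deletion rate randomized smoothing for certified robustness. arXiv:2511.09316, 2025.

[6] G. Yang et al. Randomized smoothing of all shapes and sizes. ICML, 2020.

[7] N. Alon, M. Krivelevich, I. Newman, M. Szegedy. Regular languages are testable with a constant number of queries. SIAM J. Comput., 2001.

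[8] I. Newman. Testing membership in languages that have small width branching programs. SIAM J. Comput., 2002.

[9] B. Bollig. Property testing and the branching program size of Boolean functions. FCT, 2005.

[10] A. Ndione, A. Lemay, J. Niehren. Approximate membership for regular languages modulo the edit distance. Theor. Comput. Sci., 2013.

[11] G. Bathie, N. Fijalkow, C. Mascle. The trichotomy of regular property testing. ICALP, 2025.

[12] O. Ben-Eliezer. Testing local properties of arrays. arXiv:1811.07448, 2018.

[13] A. Andoni, R. Krauthgamer, K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. FOCS, 2010.

[14] M. Saks, C. Seshadhri. Estimating the longest increasing sequence in polylogarithmic time. FOCS, 2010.

[15] X. Mao, A. Rubinstein. Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. arXiv:2603.29702, 2026.

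[16] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci., 1997.

[17] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[18] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.

[19] M. Franklin, M. Yung. Communication complexity of secure computation. STOC, 1992.

[20] B. Haeupler, A. Shahrasbi. Synchronization strings: Codes for insertions and deletions approaching the Singleton bound. STOC, 2017.

[21] R. A. Wagner. Order-$n$ correction for regular languages. Commun. ACM, 1974.

## A Proofs for Section 4

### A.1 Proof of Lemma 2

We induct on $h$. Let $h=0$. If $t\le0$, the letter is visible and we check membership in $A_a$. If $t>0$, then $\psi_0(t+m_a)>1$ and we always accept.

Let $h\ge1$, and let $B_a$ be the set of strings that must be rejected. We may assume that $A_a$ and $B_a$ are nonempty. Write $X\approx_\eta X'$ if the two laws are within $\eta$ in total variation. For $\xi$ with values in a finite set $\Xi$, define the deficiency $\Delta(\xi\mid X)=\ln|\Xi|-H(\xi\mid X)\ge0$.

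**Step 1: Duality.** For distributions $\mu$ on $B_a$ and $\nu$ on $A_a$, let $P_\mu,P_\nu$ be the laws of the $t$-view. The least possible sum of the two error probabilities is
$$p=\sum_z\min\{P_\mu(z),P_\nu(z)\}.$$
It suffices to show $p\le e^{-\Lambda}$ for all $\mu,\nu$. The minimax theorem then gives a randomized test with error at most $e^{-\Lambda}$ on every string in $A_a\cup B_a$. Rounding its acceptance probability on each view to 0 or 1 at most doubles the error.

Suppose that $p>e^{-\Lambda}$. Draw a view $z$ with probability $\min\{P_\mu(z),P_\nu(z)\}/p$, and let $\omega$ be its scores. Draw $Y$ and $Y'$ from the posteriors of $\mu$ and $\nu$ given $z$. Then $Y\in B_a$ and $Y'\in A_a$ have the same view. The law of $(Y,\omega)$ has density at most $e^\Lambda$ with respect to $\mu\times\text{uniform}$, so $\Delta(\omega\mid Y)\le\Lambda$. Likewise $\Delta(\omega\mid Y')\le\Lambda$.

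**Step 2: Discarding children.** Write $\omega=(\xi_1,\dots,\xi_b)$ with $\xi_j=(U_j,\omega_j)$, where $U_j$ is the score of child $j$ and $\omega_j$ lists the scores below it. Start with $J=[b]$. As long as some $j\in J$ satisfies
$$\Delta(\xi_j\mid Y,\xi_{J\setminus j})+\Delta(\xi_j\mid Y',\xi_{J\setminus j})>2\tau^2,$$
remove it from $J$. By the chain rule, each removal lowers $\Delta(\xi_J\mid Y)+\Delta(\xi_J\mid Y')$ by more than $2\tau^2$. So at most $\Lambda/\tau^2\le\tau b$ children are removed.

Let $V$ consist of $\xi_J$ and the visible letters in the children in $J$. Redraw $Y'$ from its conditional law given $V$, independently of $Y$. This preserves the laws of $(Y,\xi_J)$ and $(Y',\xi_J)$, and both strings still agree with $V$. Let $(a_1,\dots,a_b)$ be a split of $Y'$, chosen by a fixed rule.

Fix $j\in J$. Write $U=U_j$, and let $O$ be the part of $V$ that comes from the other children. Let $\hat\xi=(\hat U,\hat\omega)$ be uniform and independent of everything else. The stopping rule and Pinsker's inequality give
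$$(Y,O,\xi_j)\approx_\tau(Y,O,\hat\xi),\qquad(Y',O,\xi_j)\approx_\tau(Y',O,\hat\xi).\tag{3}$$

For a claim $e$ at child $j$ and $i\in[M]$, let $T_{e,i}$ be the test for $e$ at threshold $t-i$ given by induction. On any fixed string with uniform scores, the probability that some $T_{e,i}$ errs is at most $M\Gamma\cdot2e^{-\Lambda}=\tau$. Let $E$ be the event that some $T_{e,i}$ errs on $Y_j$ or $Y'_j$ with scores $\omega_j$. By (3), $\Pr[E]\le4\tau$.

**Step 3: One free unit of threshold.** Let $W=a_j$ if $a_j$ is shortlisted, and $W=\bot$ otherwise. Then $H(W)\le\ln(\ell+1)$. Let $F$ be the event that $W\ne\bot$ and either $U=M$ or $T_{W,U+1}$ rejects $Y_j$ with scores $\omega_j$. We show that
$$\Pr[F]\le\frac1{20}+\frac1M+8\tau.\tag{4}$$

Let $Z_i$ consist of $O$ and the $(t-i)$-view of $Y_j$ under $\omega_j$. Define $Z'_i$ in the same way from $Y'_j$. Define $\hat Z_i,\hat Z'_i$ by using $\hat\omega$ in place of $\omega_j$. Put $i^+=\min\{i+1,M\}$, and note that $Z_{i^+}$ determines $Z_i$. Since $V=(U,Z_U)=(U,Z'_U)$, (3) gives
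$$\frac1M\sum_i\operatorname{TV}(\hat Z_i,\hat Z'_i)\le2\tau,\qquad\text{hence}\qquad\frac1M\sum_i\operatorname{TV}(\hat Z_{i^+},\hat Z'_{i^+})\le4\tau.\tag{5}$$

Let $\kappa(i,z)$ denote a fresh draw from the law of $W$ given $\hat Z'_i=z$, chosen arbitrarily where that law is undefined. We claim that
$$\begin{aligned}(U,Z_{U^+},W)&\approx_{2\tau}\big(U,Z_{U^+},\kappa(U,Z_U)\big)\\&\approx_{5\tau}\big(\hat U,\hat Z'_{\hat U^+},\kappa(\hat U,\hat Z'_{\hat U})\big)\\&\approx_{1/20}\big(\hat U,\hat Z'_{\hat U^+},W\big).\end{aligned}$$

For the first comparison, (3) gives $(U,Z'_U,W)\approx_\tau(\hat U,\hat Z'_{\hat U},W)$. The right side has the law of $(\hat U,\hat Z'_{\hat U},\kappa(\hat U,\hat Z'_{\hat U}))$. A second use of (3) yields $(V,W)\approx_{2\tau}(V,\kappa(V))$. Given $V$, the variable $Z_{U^+}$ is independent of both $W$ and $\kappa(V)$, so adjoining it preserves this bound.

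The second comparison follows from (3) and (5).

For the third, the relative entropy of the last law with respect to the preceding one is
$$\frac1M\sum_i\big(H(W\mid\hat Z'_i)-H(W\mid\hat Z'_{i^+})\big)\le\frac{H(W)}M\le\frac1{200},$$
because the sum telescopes. Pinsker's inequality gives $1/20$.

The event $F$ is determined by $(U,Z_{U^+},W)$. Under the last law, the string being tested is $Y'_j$, which satisfies $W$ whenever $W\ne\bot$, by (S1). Under that law the event therefore has probability at most $1/M+\tau$. This proves (4).

**Step 4: Averaging.** Put $X=U+1-\mathbf 1_F\in[1,M+1]$. Outside $E$ we have
$$D_{a_j}(Y_j)\le\psi_{h-1}(t+m_a-X)+5\tau(h-1).\tag{6}$$
To see this, note that $T_{a_j,U}$ accepts $Y'_j$. It therefore accepts $Y_j$, which has the same view. This gives (6) on $F$, using $m_{a_j}\le m_a$. It also gives (6) when $W=\bot$, using $m_{a_j}\le m_a-1$. In the remaining case $T_{a_j,U+1}$ accepts $Y_j$, which again gives (6).

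By (3), (4) and $M\ge139$,
$$\mathbb EX\ge\frac{M+1}2-\tau M+1-\Pr[F]\ge\frac M2+\frac{11}8.$$
Hoeffding's lemma now gives
$$\mathbb Ee^{-X/M^2}\le\exp\Big(-\frac{\mathbb EX-1/8}{M^2}\Big)\le\exp\Big(-\frac{M/2+5/4}{M^2}\Big).$$
Since losses are at most 1, it follows that
$$\mathbb ED_{a_j}(Y_j)\le\psi_h(t+m_a)+5\tau(h-1)+4\tau.$$
Apply (S3), bounding the loss of each discarded child by 1. We obtain $\mathbb ED_a(Y)\le\psi_h(t+m_a)+5\tau h$. This contradicts $Y\in B_a$. ∎

### A.2 Proof of Lemma 3

Extend the program to all integer layers by single-state layers joined by blank edges. Use coordinates in which the input occupies $1,\dots,n_0$ and the root is $(-\sigma,N-\sigma]$. The *ends* of a node $(c,c']$ are the layers $c$ and $c'$. Write $u\to v$ if there is a path from $u$ to $v$, with any labels. Order the states of each layer uniformly at random, independently of $\sigma$.

**The claims.** Each node has a trivial claim $\top$. It is satisfied by all strings, has loss 0 and budget 0, and shortlists and splits into trivial claims. We assign it *allowance* 1.

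The other claims are tuples $a=(u,v,m,\beta)$. Here $u\to v$ are states at the two ends, $m\in\{0,\dots,d\}$ is the budget, and $\beta\in\{0,1/b,\dots,1\}$ is the allowance. Let $\delta_{u,v}(y)$ be the relative Hamming distance from $y$ to the labels of paths from $u$ to $v$. Put
$$D_a(y)=\max\{0,\delta_{u,v}(y)-\beta\}.$$
Call a state *early* for $a$ if it is among the first $2^k$ states of its layer that lie on a path from $u$ to $v$. The shortlist for a child consists of $\top$ and all claims whose two states are early. This gives the stated values of $\Gamma$ and $\ell$.

At a leaf, $A_a$ is the set of labels of edges from $u$ to $v$. At an internal node, put $y'\in A_a$ if there are states $u=z_0\to z_1\to\dots\to z_b=v$ at the ends of the children, and child claims $a_j$, such that

- each $a_j$ is $\top$ or has states $(z_{j-1},z_j)$;
- (S1) and (S2) hold;
- the allowances $\beta_j$ of the $a_j$ have average at most $\beta$.

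For every $y$, concatenating paths gives
$$\delta_{u,v}(y)\le\frac1b\sum_j\delta_{z_{j-1},z_j}(y_j)\le\frac1b\sum_j\big(D_{a_j}(y_j)+\beta_j\big).$$
So (S3) holds and we have a claim system. The root claim has the unique states at the ends of the root, budget $\lfloor d/4\rfloor$ and allowance $\beta_0$. Its loss is as required.

**Hubs.** Fix $x\in L$ and an accepting path $\pi$. Let $R(c,g)$ be the set of states $z$ in layer $c$ with $\pi(c-g)\to z\to\pi(c+g)$. This set contains $\pi(c)$ and increases with $g$. Put $g_h=\lfloor b^{h-1}/2\rfloor$, so that $g_0=0$.

The *$h$-hub* at $c$ is the first state of $R(c,g_h)$. Call it *heavy* if its rank in $R(c,g_{h+3})$ exceeds $2^k$. The hubs of a node of height $h$ are the $h$-hubs at its ends. A non-root node is heavy if either of its hubs is.

In a random order on $Q$ elements, the first element of a fixed subset of size $Q'$ has expected rank $(Q+1)/(Q'+1)\le Q/Q'$. Applying Jensen's and Markov's inequalities to the logarithm of the rank, the $h$-hub at $c$ is heavy with probability at most $f_h(c)/k$, where
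$$f_h(c)=\log|R(c,g_{h+3})|-\log|R(c,g_h)|.$$
By telescoping, $\sum_hf_h(c)\le3s$. Also $f_h(c)=0$ unless $0<c<n_0$.

For $h<d$, a layer $c$ with $0<c<n_0$ is an end of a height-$h$ node with probability $b^{-h}$ over $\sigma$. It is then an end of two such nodes, each with $b^h$ leaves. So the expected number of heavy nodes on a uniform root-to-leaf path is at most
$$\frac1N\sum_c\sum_h\frac{2f_h(c)}k\le\frac{3s}k.$$
Apply Markov's inequality twice. With probability at least $0.95$, the fraction of leaves with more than $d/4$ heavy nodes on their path is at most $240s/(kd)$. Assume this event.

**Assigning claims.** Give the root its hubs and budget $\lfloor d/4\rfloor$, and proceed downward. A child receives $\top$ if its parent has $\top$, if it is a first or last child, or if it is heavy and its parent has budget 0. Any other child receives its own hubs and its parent's budget, reduced by one if the child is heavy.

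Assign allowances upward. A nontrivial leaf gets 0. A nontrivial internal node gets the average allowance of its children, rounded up to a multiple of $1/b$. At most a $2d/b+240s/(kd)$ fraction of leaves have $\top$, and rounding adds at most $d/b$. So the root's allowance is at most $\beta_0$, and we may raise it to $\beta_0$.

We check by induction on height that $x$ satisfies every assigned claim. At a leaf, the hubs are consecutive states of $\pi$. At a nontrivial node of height $h\ge1$, let $c_0<\dots<c_b$ be the ends of the children. Let $z_0,z_b$ be the node's hubs, and let $z_j$ be the $(h-1)$-hub at $c_j$ for $0<j<b$. Since $g_{h-1}\le g_h\le b^{h-1}/2$,
$$z_{j-1}\to\pi(c_{j-1}+g_h)\to\pi(c_j-g_h)\to z_j.$$
Children $2,\dots,b-1$ have hubs $(z_{j-1},z_j)$, as required.

It remains to check that a nontrivial child which is not heavy is shortlisted. We have $g_{h+2}\ge b^h+g_h$. Hence every state of layer $c_j$ on a path from $z_0$ to $z_b$ belongs to $R(c_j,g_{h+2})$. The state $z_j$ lies on such a path. If its rank in $R(c_j,g_{h+2})$ is at most $2^k$, it is therefore early. This gives (S2). ∎

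### A.3 Proof of Theorem 4

Write $q=q(n,s,\varepsilon)$. The cases $q\ge1$ and $L=\emptyset$ need no test beyond direct inspection or rejection. If $q<1$, then $s\ge\log n$ implies $\log^3(s/\varepsilon)<c\log n$. For small enough $c$, this gives $b\le n$, and so $d\ge\max\{1,\log n/(2\log b)\}$.

Put $\tau=\varepsilon/(50dM)$ and take $\Gamma$ as in Lemma 3. We have $d\le s\le b$ and $\log(1/\varepsilon)\le\log b\le s/d$. With constants independent of $A$, it follows that
$$M=O\big(s/(\varepsilon d)\big),\qquad1/\tau=O(s/\varepsilon^2),\qquad\Lambda=O(s).$$
So $b\ge\Lambda/\tau^3$ for large $A$, and Lemma 2 applies. Moreover $d/M^2=\Omega(\varepsilon^2d^3/s^2)$. For small enough $c$ we therefore have
$$e^{-d/(8M^2)}\le\varepsilon q/10\le\varepsilon/10.\tag{7}$$

A score sum has mean $d(M+1)/2=t^\star-d/4$. By Hoeffding's inequality, it reaches $t^\star$ with probability at most $e^{-d/(8M^2)}\le q$.

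Treat each block as one letter. This gives a program of length at most $N/2$ and width at most $2^s$. Blocks have at most $3n/N$ positions, so an input at distance at least $\varepsilon n$ has block distance at least $\varepsilon N/3$.

By (2), $240s/(kd)+3d/b\le\varepsilon/10$. Choose a multiple $\beta_0$ of $1/b$ in $[\varepsilon/10,\varepsilon/8]$. Draw the claim system of Lemma 3, independently of the scores, and run the test of Lemma 2 for its root claim $a$ at threshold $t^\star$.

Each $x\in L$ is accepted with probability at least $0.95-\tau\ge0.9$. A far input has $D_a(x)\ge\varepsilon/3-\varepsilon/8>\varepsilon/5$. By (7),
$$\psi_d(t^\star+m_a)+5\tau d\le e^{-d/(4M^2)}+\varepsilon/10\le\varepsilon/5.$$
So a far input is rejected with probability at least $1-\tau$. ∎

### A.4 Proof of Corollary 5

For $0\le i\le\lceil1/\varepsilon\rceil$, let $L_i=\{x:\operatorname{dist}_H(x,L)\le i\varepsilon n\}$. A program for $L_i$ guesses a path and counts mismatches, so it has width at most $2^s(n+1)\le2^{3s}$.

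Run the tests for all $L_i$ on the same $O(\log(1/\varepsilon))$ independent samples, and take majorities. With probability at least $5/6$, none of the majorities errs. The least accepted $i$ then satisfies $|\operatorname{dist}_H(x,L)-i\varepsilon n|\le\varepsilon n$. Abort if the number of queries exceeds six times its expectation, which happens with probability at most $1/6$. ∎

### A.5 Proof of Theorem 6

Put $\lambda=n^{-1/2}$ and $q'=q(n',3s,\varepsilon')$.

**Stability.** For two inputs at distance 1, use the same $S$ and the same cuts after corresponding elements. A substitution changes one chunk. An insertion changes one chunk unless a cut follows the new element, which has probability $\lambda$. A deletion is symmetric. The index of the changed chunk is independent of $S$. So TreeDel is $(\lambda+q')$-stable. Since $\log n'\ge\frac12\log n$ and $s\ge\log n$, this has the stated form.

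**Completeness.** Put $T=\ln(400/\varepsilon)$ and $B=\lceil T/\lambda\rceil$. Define the *excess* of a tuple of chunks as $\sum_i\max\{0,|y_i|-B\}$.

Let $|x|\le n$. An element contributes to the excess only if none of the $B$ preceding elements is followed by a cut. The expected excess is thus at most $ne^{-T}=\varepsilon n/400$. The number of cuts has mean and variance at most $\sqrt n$. By Markov's and Chebyshev's inequalities, for large $n$, the following holds with probability at least $0.98$: the tuple $y=(y_1,\dots,y_{n'})$ concatenates to $x$ and has excess at most $\varepsilon n/4$. Assume this event.

Let $L'$ consist of the $n'$-tuples over the alphabet $\Omega^{\le n}$ that have excess at most $\varepsilon n/4$ and concatenate to a member of $L$. Tracking the automaton's state and the excess gives a program for $L'$ of width at most $2^s(n+1)\le2^{3s}$.

If $x\in L$, then $y\in L'$. Conversely, suppose $y$ differs from some $y'\in L'$ in fewer than $\varepsilon'n'$ entries. Since $n'B\le6Tn$ and $\varepsilon'=\varepsilon/(20T)$,
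$$\operatorname{dist}(x,L)\le\sum_{i:\,y_i\ne y'_i}\max\{|y_i|,|y'_i|\}\le\varepsilon'n'B+\frac{\varepsilon n}2<\varepsilon n.$$
Thus $\operatorname{dist}(x,L)\ge\varepsilon n$ implies $\operatorname{dist}_H(y,L')\ge\varepsilon'n'$. Use the test of Theorem 4 for $L'$ as the base classifier. In both cases it is correct with probability at least $0.98\cdot0.9>3/4$. ∎

## B Proofs for Section 5

### B.1 Two auxiliary constructions

**Inner code.** For large $a$, there are $a\times100a$ binary matrices $G_0,G_1$ with the following properties. Encode $z\in\mathbb F_2^a$ as $zG_0+\zeta G_1$, with $\zeta\in\mathbb F_2^a$ uniform. Then encodings of different messages differ in at least $40a$ places, and any set of at most $a/20$ output bits is uniform.

To prove this, choose the matrices at random. By Hoeffding's inequality, some nonzero $(z,\zeta)$ has an encoding of weight below $40a$ with probability at most $4^ae^{-2a}$. There are at most $2^{0.63a}$ nonempty sets of at most $a/20$ columns of $G_1$, and each sums to zero with probability $2^{-a}$. Both failure probabilities tend to zero.

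**Bytes.** There is $w\in[128]^n$ that admits no increasing sequences $i_1<\dots<i_m$ and $j_1<\dots<j_m$, with $m=\lceil n/4\rceil$, such that $i_r\ne j_r$ and $w_{i_r}=w_{j_r}$ for all $r$. Indeed, an increasing partial map without fixed points has no cycles. So a uniform $w$ satisfies the $m$ equalities with probability $128^{-m}$, and
$$\binom nm^2128^{-m}\le(16e^2/128)^m<1.$$

For $z\in\mathbb F_2^n$, let $\langle z\rangle$ be the byte sequence $((z_i,w_i))_i$. A common subsequence of $\langle z\rangle$ and $\langle z'\rangle$ matches at most $n-\operatorname{dist}_H(z,z')$ positions to themselves, and fewer than $n/4$ positions to others. Hence
$$\operatorname{dist}(\langle z\rangle,\langle z'\rangle)\ge\operatorname{dist}_H(z,z')-n/4.\tag{8}$$

### B.2 Proof of Proposition 7

Let $n=100a\lfloor2^{a/100}\rfloor$. Let $C_0$ consist of concatenations of inner encodings of 0. Define $C_1$ in the same way from a fixed nonzero message. Then $\langle C_0\rangle$ has memory $O(a)=O(\log n)$. By (8), it is at distance at least $0.15n$ from $\langle C_1\rangle$.

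RS-Del keeps at most $a/100$ positions of each block in expectation. By the Chernoff bound, some block keeps more than $a/20$ with probability at most $2^{a/100}(e/5)^{a/20}=o(1)$. Otherwise the output has the same law for uniform inputs from either set. So the two output laws are $o(1)$ apart in total variation, whereas completeness requires distance at least $1/2$. ∎

### B.3 Proof of Lemma 8

The parameters in this proof are unrelated to (2). Let $d$ be large, and put $K=\lceil d^{\gamma^2}\rceil$, $\eta=1/(10d)$ and $\rho=e^{-3/K}$. The *types* are the numbers $\eta(1+1/K)^i\le1$ for integers $i\ge0$. There are $Q=O(K\log d)$ of them. For each type $t$, set
$$b=\lceil(12KQ)^{1/\gamma}\rceil,\qquad m_t=\lceil b(t/\eta)^\gamma\rceil,\qquad R_t=(K+1)m_t,$$
$$c_t=\frac{(1+1/K)(R_t+b)}{bt},\qquad N_t(x)=\min\{R_t,\lfloor c_tx\rfloor\}.$$
Let $\mathbb F$ be the smallest field of characteristic 2 with at least $(b+1)\max_tR_t$ elements.

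**Encoding.** Each node of a $b$-ary tree of height $d$ holds a message, with one slot in $\mathbb F^{m_t}$ for each type $t$. Independently for each $t$, an internal node draws a uniform polynomial $P_t$ of degree below $R_t$ whose values at $m_t$ reserved points are the contents of slot $t$. Any $R_t$ other values determine the slot. Any $Km_t$ other values are uniform, whatever the slot contains.

For a type $t'$, let $t''$ be the preceding type, or 0 if there is none. For each $t$, slot $t'$ of each child receives $N_t(t')-N_t(t'')$ values of $P_t$. These are taken at fixed unreserved points, and no point is used twice. Unused space is filled with zeros.

The values fit in their slots. Since $N_t(bt)=R_t$, type $t$ contributes to slot $t'$ only if $t'\le2bt$. Also $c_t\le3Km_t/(bt)$ and $m_t\le2m_{t'}(t/t')^\gamma$. So the contribution of $t$ is at most
$$c_tt'\le\frac{6Km_{t'}}b\Big(\frac{t'}t\Big)^{1-\gamma}\le12Kb^{-\gamma}m_{t'}\le\frac{m_{t'}}Q.$$

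**Distance.** We claim that if two encodings below a node of height $h$ agree on at least a $t+h\eta$ fraction of the leaves, then the two messages at that node agree in slot $t$. This is clear for $h=0$.

For $h\ge1$, let $x_j$ be the fraction of agreement below child $j$. Let $t_j$ be the largest type not exceeding $x_j-(h-1)\eta$, or 0 if there is none. Then $t_j\ge(x_j-h\eta)/(1+1/K)$, so $\sum_jt_j\ge bt/(1+1/K)$. By induction, the two versions of $P_t$ agree at $\sum_jN_t(t_j)$ points. Either one term equals $R_t$, or this sum is at least $c_t\sum_jt_j-b\ge R_t$. The claim follows.

**Privacy.** We claim that, for any set containing a fraction $x$ of the leaves below a node of height $h$, the law of their messages depends only on the node's slots $t\le x/\rho^h$. This is clear for $h=0$.

For $h\ge1$, let $x_j$ be the fraction below child $j$. By induction, the law depends only on the slots $t'\le x_j/\rho^{h-1}$ of each child $j$. If $t>x/\rho^h$, the number of values of $P_t$ in these slots is at most
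$$\frac{c_tbx}{\rho^{h-1}}<\rho\,c_tbt\le\rho(1+1/K)(1+2/K)Km_t\le Km_t.$$
Those values are uniform, and the polynomials of different types are independent. The claim follows.

**The binary code.** Choose a type $t_0\in[1/20,1/10]$. Put one bit in the first coordinate of the root's slot $t_0$, and zeros everywhere else. Encode each leaf message, which has some length $a$ in bits, with the inner code. The output has length $n=100ab^d$.

The encoding is $\mathbb F_2$-linear in the bit and the uniform coins. So bit 0 gives the uniform law on a linear code $C_0$, and bit 1 gives the uniform law on a coset $C_1$.

Encodings of different bits agree on less than a $t_0+d\eta\le1/5$ fraction of the leaves. Their distance is therefore at least $0.8\cdot0.4n$, which proves property 2.

A set of fewer than $\rho^dn/40000$ coordinates contains more than $a/20$ bits from less than a $\rho^d/20$ fraction of the leaves. The messages at those leaves reveal nothing about the bit. The coordinates from the other leaves are uniform and independent. Since $d\le\log n$, we have $\rho^d\ge\exp(-3(\log n)^{1-\gamma^2})$, which proves property 3.

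Finally, a program can traverse the tree and guess the polynomials. It stores only those on the current root-to-leaf path, together with the current inner codeword. We have $b=d^{2\gamma+o(1)}$ and $m_t\le d^{3\gamma+o(1)}$, so $\sum_tR_t\le d^{5\gamma+o(1)}$. Also $\log|\mathbb F|=O(\log d)$ and $\log n=d^{1+o(1)}$. Including the position, the program needs $d^{1+5\gamma+o(1)}\le(\log n)^{1+6\gamma}$ bits for large $d$. This proves property 1. ∎

### B.4 Proof of Theorem 9

Take $C_0,C_1,\alpha$ from Lemma 8. For each $u\in\mathbb F_2^n$, relabeling edges shows that $\langle u+C_0\rangle$ has memory $(\log n)^{1+6\gamma}$. By (8), every member of $\langle u+C_1\rangle$ is at distance at least $0.07n$ from this language. Let $P_{u,i}$ be the average of $\phi(\langle z\rangle)$ over $z\in u+C_i$. Completeness implies
$$\operatorname{TV}(P_{u,0},P_{u,1})\ge1/2\quad\text{for every }u.\tag{9}$$

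Let $v(z)\in\ell_2$ be the entrywise square root of the distribution $\phi(\langle z\rangle)$. Stability gives $\|v(z)-v(z+e_i)\|_2^2\le2q$. The Fourier coefficients of $v$, indexed by $\chi\subseteq[n]$, therefore satisfy
$$\sum_\chi|\chi|\,\|\hat v(\chi)\|_2^2=\frac14\sum_i\mathbb E_z\|v(z)-v(z+e_i)\|_2^2\le\frac{nq}2.$$
Let $v_0$ be the part of $v$ of degree below $\alpha n/2$. Then $\mathbb E\|v-v_0\|_2^2\le q/\alpha$ and $\mathbb E\|v+v_0\|_2^2\le4$. With squares taken entrywise, the Cauchy–Schwarz inequality gives
$$\mathbb E_z\big\|\phi(\langle z\rangle)-v_0(z)^2\big\|_1\le2\sqrt{q/\alpha}.$$

Each entry of $v_0^2$ has Fourier degree below $\alpha n$. By property 3 of Lemma 8, it has the same average on $u+C_0$ as on $u+C_1$. Averaging over a uniform $u$, the triangle inequality yields
$$\mathbb E_u\operatorname{TV}(P_{u,0},P_{u,1})\le2\sqrt{q/\alpha}.$$
Together with (9), this gives $q\ge\alpha/16$, which implies the stated bound. ∎
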